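\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate,cite,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\\}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\N{\mathbb{Z}_{\ge0}}
\def\d{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\s}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\cone}{cone}

\begin{document}

\title{Undecidability and Exponential Hardness in the Linear-Quadratic Control of Unimolecular Stochastic Reaction Networks with Nonnegative Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear-quadratic control of a unimolecular stochastic reaction network reduces to a Riccati equation when the inputs, which are reaction rates, are formally allowed to be negative. We show that restoring their nonnegativity changes the nature of the problem. For one fixed network with five species, four of which are not degraded, no algorithm can decide from the set-point whether the optimal infinite-horizon cost is finite, or whether the optimal long-run average cost is zero. The network has three regulated outputs, and within the same class both questions are decidable for two outputs. We then consider stable networks in which molecules are produced in bursts of size proportional to $K$. Their optimal cost is either $O(K)$ or of order $K^2$, and with seven species it is undecidable which case occurs. Finally, for stable networks with $d$ species and data written with $O(d)$ bits, approximating the optimal finite-horizon or average cost within a factor $2^d$ is EXPTIME-hard and takes time $2^{\Omega(d)}$ for infinitely many $d$, unconditionally. In all these results the state is fully observed, the inputs act additively and the cost is convex.
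\end{abstract}

\section{Introduction}

At low copy numbers, biochemical systems are modeled by Markov jump processes known as stochastic reaction networks \cite{AndersonKurtz}. Some of their rates can be adjusted by a computer in response to measurements, for instance with light \cite{Milias}. It is then natural to ask for the best feedback law, especially when there are too many inputs and outputs for a controller to be tuned by hand. Dynamic Programming characterizes this law by an equation on an infinite lattice. Approximate solutions have been obtained from large-population limits and truncations \cite{Zhang}, and from semidefinite relaxations \cite{Holtorf}. The equation can also be linearized when the control cost is a relative entropy \cite{Horiguchi}.

Unimolecular networks seem to be the easy case. Their propensities are affine, their moment equations are closed, and they play the role of linear systems in the theory. Briat and Khammash \cite{BK} showed that their Linear-Quadratic (LQ) control leads to a Riccati equation. As they point out, the resulting input may be negative, and is then not a reaction rate. They conclude by asking for an approach that respects nonnegativity, and for an extension to the long-run average cost. There were reasons to expect a positive answer. Deterministic LQ problems with nonnegative inputs are convex and have a satisfactory theory \cite{Heemels}, while cone-constrained homogeneous LQ problems for scalar diffusions are solved by a pair of Riccati equations \cite{HuZhou}.

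The objective of this paper is to show that no general effective solution exists for unimolecular networks. Negative results are known for other control problems \cite{BlondelTsitsiklis}. Bimolecular networks simulate Turing machines with small error probability \cite{Soloveichik}, the control of queueing networks is EXPTIME-complete \cite{PT}, and several questions on constrained random walks \cite{Gamarnik} and on Markov decision processes with counters \cite{Abdulla} are undecidable. In these models the dynamics can test the state. Reachability for linear systems is undecidable when the input set is nonconvex \cite{Fijalkow}, and LQ problems with exponentially large, succinctly described matrices are BQP-hard \cite{SerryLiu}. None of these mechanisms is available here. The molecules do not interact, an input has the same effect in every state, the input set is an orthant, and the network is given explicitly.

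We first study the regulation of $p$ non-degrading species toward a set-point that is shifted by a random burst of gene expression. We show that the optimal cost is finite exactly when a half-line of $\Z^p$ is winning in a game defined by the stoichiometry of the actuators (Theorem \ref{th:reg}). This condition is undecidable for a fixed network with $p=3$ (Theorem \ref{th:undec}) and decidable for $p\le2$ (Theorem \ref{th:two}). The same condition determines whether the optimal average cost vanishes, under continuous-time or sampled-data control.

We then turn to stable networks subject to persistent bursts. The same game determines the order of the optimal cost in the burst size (Theorem \ref{th:stable}), so that this order is undecidable as well. A quantitative version of the argument shows that the curse of dimensionality cannot be removed, even at the price of an exponentially large relative error (Theorem \ref{th:exp}). These are worst-case results. The networks have many inputs, and most of our constructions use large stoichiometric coefficients.

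The closest earlier work concerns translation-invariant games. Fink \cite{Fink} and Larsson and W\"astlund \cite{LW} simulate cellular automata by impartial games, and, like Fink, we place the computation in the slice $\N^2\times\{1\}$. Niskanen, Potapov and Reichert \cite{NPR} prove that two-player robot games are undecidable. Our encoding of symbols by powers and our random audits are related to their encoding of states and their checking moves. Running a computation for a geometrically distributed time appears in \cite{Gamarnik}, and PSPACE-hardness results for adaptive packing of random items are proved in \cite{DGV}. The growth argument for $p=2$ is in the spirit of \cite{BSU}. Theorem \ref{th:exp} relies on the interactive proofs of Goldwasser, Kalai and Rothblum \cite{GKR}.\\

\noindent\textbf{Notations.} The Euclidean norm and the $1$-norm are written $|\cdot|$ and $|\cdot|_1$, and the $e_i$ are the canonical basis vectors. The positive and negative parts of $\zeta\in\Z^p$ are $\zeta^+$ and $\zeta^-$. For $v\in\N^p$, the complex $\sum_iv_i\s{X_i}$ is written $v\cdot\s{X}$. Species are in bold and their copy numbers are not.\\

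\noindent\textbf{Outline.} Section \ref{sec:prelim} introduces the control problem and the game. Section \ref{sec:reg} deals with the infinite-horizon problem and Section \ref{sec:stable} with stable networks.

\section{Preliminaries}\label{sec:prelim}

\subsection{Controlled unimolecular networks}

As in \cite{BK}, the propensities are affine functions, with nonnegative coefficients, of the copy numbers and of the input $u\in\mathbb{R}^m_{\ge0}$. An \emph{admissible input} is a nonnegative predictable process with $\E\int_0^T|u|^2\d t<\infty$ for all $T$. It is defined on a filtered probability space on which the reactions are counting processes without common jumps, whose intensities are the propensities. Randomized, history-dependent and sampled-data controllers are therefore included. The copy numbers are square-integrable on bounded time intervals.

The controlled output $z$ is an affine function of the copy numbers, and the costs are
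\begin{equation}\label{eq:cost}
 J_T(u):=\E\int_0^T\left(|z(t)|^2+|u(t)|^2\right)\d t,\quad T\in(0,\infty],\qquad
 J_{\rm av}(u):=\limsup_{T\to\infty}\frac{J_T(u)}{T}.
\end{equation}
For finite $T$, this is the LQ cost of \cite{BK} with $R=I$ and no terminal cost. The infima over admissible inputs are denoted by $J_T^*$ and $J_{\rm av}^*$.

\subsection{The game associated with the actuators}

When one input drives several reactions, the controller does not choose which of them fires first. This motivates the following definition.

\begin{define}
A \emph{game} in dimension $p$ consists of probability distributions $\pi_1,\ldots,\pi_m$ with finite supports $Z_1,\ldots,Z_m\subset\Z^p$, and of a linear form $\ell$ with nonnegative integer coefficients such that $\ell\ge1$ on every $Z_j$. The indices $j$ are the \emph{moves} and the elements of $Z_j$ are their \emph{outcomes}. The game is \emph{productive} if all outcomes lie in $\N^p$, in which case we take $\ell(x)=x_1+\cdots+x_p$.

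The \emph{winning set} $W$ is the smallest subset of $\Z^p$ that contains $0$ and satisfies
\begin{equation}\label{eq:closure}
 x-Z_j\subset W\ \textnormal{for some }j\quad\Longrightarrow\quad x\in W.
\end{equation}
\end{define}

By minimality, each $x\in W\setminus\{0\}$ has a move $j(x)$ such that $x-Z_{j(x)}\subset W$, and each $x\in W$ is a sum of at most $\ell(x)$ outcomes. In particular, $\ell\ge1$ on $W\setminus\{0\}$. We also have
\begin{equation}\label{eq:monoid}
 W+W\subset W,
\end{equation}
because, for $y\in W$, the set $W-y$ contains $0$ and satisfies \eqref{eq:closure}.

\subsection{Barriers}

All our lower bounds come from functions of the following kind.

\begin{define}
A \emph{barrier} is a function $f:\Z^p\to[0,1]$ with $f(0)=0$ such that
\begin{equation}\label{eq:barrier}
 \sum_{\zeta\in Z_j}\pi_j(\zeta)f(x-\zeta)\ge f(x)\qquad\textnormal{for all }x\textnormal{ and }j.
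\end{equation}
\end{define}

\begin{lemma}\label{lem:exists}
Every game has a barrier that is positive outside $W$.
\end{lemma}
\begin{proof}
Let $\theta>0$ be the smallest probability of an outcome. Set $f=0$ on $W$ and $f(x)=\theta^{\max(\ell(x)+1,0)}$ elsewhere. Inequality \eqref{eq:barrier} is trivial on $W$. If $\ell(x)<0$, both sides equal one. If $x\notin W$ and $\ell(x)\ge0$, each move has an outcome $\zeta$ with $x-\zeta\notin W$. Then $f(x-\zeta)\ge\theta^{\ell(x)}$, and this outcome has probability at least $\theta$.
\end{proof}

The networks below share two features. Their controlled reactions are indexed by the pairs $(j,\zeta)$, $\zeta\in Z_j$, and have propensities $\pi_j(\zeta)u_j$. They also contain a species $\s{G}$ such that the reactions involving $\s{G}$, called the \emph{source reactions}, have propensities that depend on $G$ only. The \emph{supply} $S(t)\in\Z^p$ is the sum of the vectors $\zeta$ over all controlled firings up to time $t$.

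\begin{lemma}\label{lem:avoid}
Let $f$ be a barrier, $x\in\Z^p$, $\sigma\le T<\infty$ a stopping time, and $\mathcal{A}$ an event determined by the source reactions up to time $T$. Then, for every admissible input,
\begin{equation}
 \P\big(\mathcal{A}\cap\{S(t)-S(\sigma)\ne x\ \textnormal{for all }t\in[\sigma,T]\}\big)\ge f(x)\P(\mathcal{A}).
\end{equation}
\end{lemma}
\begin{proof}
Let $\tau$ be the first time $t\ge\sigma$ at which $S(t)-S(\sigma)=x$, and let
$F(t):=f(x-S(t\wedge\tau)+S(t\wedge\sigma))$.
By \eqref{eq:barrier} and $u\ge0$, the process $F$ is a bounded submartingale with $F(0)=f(x)$.

Let $H(t)$ be the conditional probability of $\mathcal{A}$ given the source reactions up to time $t$. It equals $\P(\mathcal{A})$ plus a stochastic integral with respect to their compensated counting processes \cite{Bremaud}. Their compensators are the same in the full filtration. Hence $H$ is also a bounded nonnegative martingale in that filtration.

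The processes $F$ and $H$ have finite variation and no common jumps, so $\d(FH)=F_-\d H+H_-\d F$, and $FH$ is a submartingale. Thus $\E[F(T)\one_{\mathcal{A}}]\ge f(x)\P(\mathcal{A})$. The result follows since $F(T)\le\one_{\{\tau>T\}}$.
\end{proof}

\section{Infinite-Horizon Optimal Control of Unimolecular Networks}\label{sec:reg}

This section locates the boundary of decidability for a class of regulation problems. We characterize the finiteness of the cost first, and then examine the resulting condition for three and for two outputs.

\subsection{Characterization of finite cost}

Given a productive game and $c,r\in\N^p$, consider the network
\begin{equation}\label{eq:net1}
 \s{G}\xrightarrow{\ 1\ }\s{G}+\s{Y},\qquad \s{G}\xrightarrow{\ 1\ }\emptyset,\qquad
 \emptyset\xrightarrow{\ \pi_j(\zeta)u_j\ }\zeta\cdot\s{X}\quad(\zeta\in Z_j,\ j=1,\ldots,m),
\end{equation}
started with one molecule of $\s{G}$ and nothing else, together with the output
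\begin{equation}\label{eq:out1}
 z=r+cY-X.
\end{equation}
One may think of $\s{G}$ as an mRNA that produces a burst of a protein $\s{Y}$. The controller must supply $p$ other species in the amounts $r+cY$. We call $r$ the set-point. The final value of $Y$ equals $n$ with probability $2^{-n-1}$.

\begin{theorem}\label{th:reg}
For the network \eqref{eq:net1}--\eqref{eq:out1} and any $h>0$, the following statements are equivalent:
\begin{enumerate}[(a)]
 \item $r+nc\in W$ for all $n\in\N$;
 \item $J_\infty^*<\infty$;
 \item $J_{\rm av}^*=0$;
 \item the infimum of $J_{\rm av}$ over sampled-data state feedbacks with period $h$ and zero-order hold is zero.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly, each of (b) and (d) implies (c).

\emph{(c) implies (a).} Suppose that $x=r+nc\notin W$ and let $f$ be given by Lemma \ref{lem:exists}. Lemma \ref{lem:avoid} with $\sigma=0$ and $\mathcal{A}=\{Y(T)=n\}$ yields
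\[
 \E|z(T)|^2\ge\P(z(T)\ne0)\ge f(x)\P(Y(T)=n)
\]
for every admissible input. Hence $J_{\rm av}^*\ge2^{-n-1}f(x)>0$.

\emph{(a) implies (b).} Set $u=e_{j(z)}$ when $G=0$ and $z\in W\setminus\{0\}$, and $u=0$ otherwise. Let $\tau$ be the lifetime of $\s{G}$ and $z_0:=z(\tau)\in W$. After $\tau$, the output stays in $W$ and reaches $0$ in at most $|z_0|_1$ firings, each of which takes a mean time of one. Moreover, $0\le z(t)\le z_0$ at all times. Therefore
\[
 J_\infty(u)\le\E\left[\tau|z_0|^2+|z_0|_1(|z_0|^2+1)\right]<\infty.
\]

\emph{(a) implies (d).} Multiply the previous feedback by $\varepsilon>0$, evaluate it at the sampling instants and hold it in between. When the input is on, the number of firings in a period is Poisson with mean $\varepsilon h$. At most $|z_0|_1$ periods contain a controlled firing, so the input eventually vanishes and $z$ reaches a final value $z_\infty$.

The numbers of firings in these periods can be taken from an i.i.d.\ sequence $(N_i)$, independent of $z_0$, with the Poisson law conditioned to be positive. Let $\Xi:=\sum_{i\le|z_0|_1}(N_i-1)$. There are at most $|z_0|_1+\Xi$ controlled firings in total, and $z_\infty=0$ when $\Xi=0$. Thus $|z_\infty|\le C|z_0|_1\Xi$, where $C$ depends only on the game. Dominated convergence gives
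\[
 J_{\rm av}(u)=\E|z_\infty|^2\le C^2\,\E\big[|z_0|_1^4\big]\,\E\big[(N_1-1)^2\big],
\]
which tends to zero with $\varepsilon$.
\end{proof}

Condition (a) involves only the supports $Z_j$. It is therefore a structural property, which does not depend on the values of the positive rate constants $\pi_j(\zeta)$.

\subsection{Networks with three regulated species}

\begin{theorem}\label{th:undec}
Let $\mathcal{E}\subset\N$ be recursively enumerable. There exist a productive game in dimension three, with at most two outcomes per move, and vectors $c,r_0,r_1\in\N^3$, such that the statements of Theorem \ref{th:reg} hold for $r=r_0+kr_1$ if and only if $k\notin\mathcal{E}$.

In particular, there is one fixed network \eqref{eq:net1}, with five species and rate constants in $\{1/2,1\}$, and a fixed $c$, for which no algorithm decides from the set-point whether $J_\infty^*<\infty$, or whether $J_{\rm av}^*=0$.
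\end{theorem}
\begin{proof}
\emph{Step 1: a cellular automaton.} Take a Turing machine that starts on a blank tape, enumerates $\mathcal{E}$, and writes a mark in cell $k$, on a separate track, whenever it lists $k$. Its standard simulation is a cellular automaton with finite alphabet $\Sigma$ and update rule
\[
 A_{\tau+1}(s)=\varphi(A_\tau(s-1),A_\tau(s),A_\tau(s+1)),\qquad s\in\Z,\ \tau\in\N.
\]
Here $A_\tau(s)$ is the unmarked blank symbol $\square$ whenever $|s|>\tau$. Hence $k\notin\mathcal{E}$ if and only if $A_{k+n}(k)$ is unmarked for all $n\ge0$.

\emph{Step 2: a deduction system.} A \emph{fact} is a triple $[s,t,a]$ with $s,t\in\Z$ and with type $a\in\Sigma':=\Sigma\cup\Sigma^2\cup\{\triangleleft,\triangleright,\mathsf{ok}\}$. The axioms are $[s,0,A_0(s)]$ for $|s|\le2$, together with $[-2,0,\triangleleft]$ and $[2,0,\triangleright]$. For all $s,t\in\Z$ and $a,a',a''\in\Sigma$, the rules are
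\[
\begin{array}{rcl}
 {[s,t,a]},\ [s+1,t,a']&\vdash&[s,t+1,(a,a')],\\
 {[s-1,t,(a,a')]},\ [s,t,(a',a'')]&\vdash&[s,t+1,\varphi(a,a',a'')],\\
 {[s,t,\triangleright]}&\vdash&[s,t+2,\square],\ [s+1,t+2,\square],\ [s+1,t+2,\triangleright],\\
 {[s,t,\triangleleft]}&\vdash&[s,t+2,\square],\ [s-1,t+2,\square],\ [s-1,t+2,\triangleleft],\\
 {[s,t,a]}&\vdash&[s,t+1,\mathsf{ok}]\qquad\textnormal{if $a$ is unmarked}.
\end{array}
\]
By induction on $\tau$, the derivable facts with type in $\Sigma$ are exactly the $[s,2\tau,A_\tau(s)]$ with $\tau\ge0$ and $|s|\le\tau+2$. Consequently,
\begin{equation}\label{eq:ok}
 k\notin\mathcal{E}\quad\Longleftrightarrow\quad[k,2(k+n)+1,\mathsf{ok}]\textnormal{ is derivable for all }n\ge0.
\end{equation}
After separating multiple conclusions and repeating single premises, every rule has the form $\phi_1,\phi_2\vdash\phi$. There are finitely many rules up to translations of $(s,t)$. From a premise to the conclusion, $t$ increases by at least one and $s$ changes by at most one.

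\emph{Step 3: the game.} Assign distinct powers of two $\sigma(a,i)\ge2$ to the pairs $(a,i)\in\Sigma'\times\{1,2\}$, and fix an even integer $L>2\max\sigma$. Each fact has two \emph{codes},
\[
 \langle[s,t,a]\rangle_i:=\big(Lt+\sigma(a,i),\ 2(t-s+2),\ 1\big),\qquad i=1,2.
\]
The first coordinate of a difference of two codes determines the difference of the $t$'s and the difference of the $\sigma$'s. The second coordinate then determines the difference of the $s$'s. Moreover, a nonzero difference of two powers of two determines both powers. This proves the following rigidity property: if
\[
 \langle\psi_1\rangle_i-\langle\psi_2\rangle_{i'}=\langle\phi_1\rangle_1-\langle\phi_2\rangle_2,
\]
then $(i,i')=(1,2)$ and the pair of facts $(\psi_1,\psi_2)$ is a translate of $(\phi_1,\phi_2)$.

The moves are the uniform distributions on the following sets:
\begin{enumerate}[(i)]
 \item $\{\langle\phi\rangle_i\}$, for each axiom $\phi$ and $i=1,2$;
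 \item $\{\langle\phi\rangle_i-\langle\phi_1\rangle_1,\ \langle\phi\rangle_i-\langle\phi_2\rangle_2\}$, for each rule $\phi_1,\phi_2\vdash\phi$ and $i=1,2$;
 \item $\{e_i,2e_i\}$, for $i=1,2,3$.
\end{enumerate}
There are finitely many such sets, and they all lie in $\N^3\setminus\{0\}$. The two outcomes in (ii) are distinct and have third coordinate zero. The moves (iii) are included only for Remark \ref{rem:mean}.

\emph{Step 4: the winning set.} By induction on derivations, both codes of every derivable fact belong to $W$. For the converse, we show that
\[
 W':=\{0\}\cup\{\textnormal{codes of derivable facts}\}\cup\{x:x_3\ge2\}
\]
satisfies \eqref{eq:closure}, so that $W\subset W'$. Let $x-Z_j\subset W'$ with $x_3\le1$. Every point of $x-Z_j$ is then either $0$ or the code of a derivable fact.

A move (iii) is impossible, by parity for $i=1,2$, and because $x_3-2<0$ for $i=3$. For a move (i), the point $x-\zeta$ has nonpositive third coordinate. It is therefore $0$, and $x$ is the code of an axiom. For a move (ii), the two points of $x-Z_j$ are distinct and have the same third coordinate, so both are codes of derivable facts. Their difference is $\langle\phi_1\rangle_1-\langle\phi_2\rangle_2$. By rigidity, these facts are the premises of a translate of the rule, and $x$ is a code of its conclusion. Hence $x\in W'$ in all cases.

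A code thus belongs to $W$ exactly when its fact is derivable. The first code of the fact in \eqref{eq:ok} is $r_0+kr_1+nc$, where
\[
 r_0=(L+\sigma(\mathsf{ok},1),6,1),\qquad r_1=(2L,2,0),\qquad c=(2L,4,0).
\]
This proves the first assertion. The second follows by taking for $\mathcal{E}$ the halting set.
\end{proof}

For this network, the set of set-points with finite cost is not even recursively enumerable. Hence no sound class of finite, algorithmically checkable certificates can establish finiteness of the cost whenever it holds. This applies, for example, to rational sum-of-squares certificates of arbitrary degree.

\begin{remark}\label{rem:mean}
The first-moment equation does not reveal the difficulty. It reads $\frac{\d}{\d t}\E[z]=e^{-t}c-B\,\E[u]$, where the columns of $B$ are the means of the $\pi_j$. Because of the moves (iii), there is a deterministic nonnegative input with $Bu=e^{-t}(c+r)$, and it gives $\E[z(t)]=e^{-t}r$. The LQ problem for the means therefore has finite cost for every set-point.
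\end{remark}

\begin{remark}
If more species are allowed, the undecidability of (b) and (c) persists when each input drives a single birth reaction and every reaction has at most two products. Replace the controlled reactions by $\emptyset\to\s{P_j}$, with rate $u_j$, and $\s{P_j}\to\s{P_{j,\zeta}}$, with rate $\pi_j(\zeta)$. Let $\s{P_{j,\zeta}}$ start a finite chain of conversions that releases the molecules of $\zeta\cdot\s{X}$ one by one.

If (a) holds, the same feedback has finite cost once it is switched off in the presence of an intermediate. Otherwise, let $x=r+nc\notin W$, let $S$ count the reactions $\s{P_j}\to\s{P_{j,\zeta}}$, and apply Lemma \ref{lem:avoid} with $P_j$ in place of $u_j$. Letting $T\to\infty$, we find that, with probability at least $2^{-n-1}f(x)$, the final value of $Y$ is $n$ and $S$ never equals $x$. Since $X$ and $S$ are nondecreasing with the same limit, $z$ is eventually nonzero on that event. Fatou's lemma gives $J_{\rm av}^*>0$.
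\end{remark}

\subsection{Networks with at most two regulated species}

The next result shows that three is the smallest number of outputs for which Theorem \ref{th:undec} can hold in the class \eqref{eq:net1}--\eqref{eq:out1}. Recall that a subset of $\N^p$ is \emph{semilinear} if it is a finite union of translates of finitely generated monoids. These are the sets definable in Presburger arithmetic, which is a decidable theory \cite{GS}.

\begin{theorem}\label{th:two}
The winning set of a productive game in dimension $p\le2$ is semilinear, and a formula defining it can be computed from $Z_1,\ldots,Z_m$. The statements of Theorem \ref{th:reg} are therefore decidable when $p\le2$.
\end{theorem}
\begin{proof}
The set $W$ is the only $V\subset\N^p$ such that, for all $x\in\N^p$,
\begin{equation}\label{eq:rec}
 x\in V\quad\Longleftrightarrow\quad x=0\ \textnormal{ or }\ x-Z_j\subset V\textnormal{ for some }j.
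\end{equation}
Uniqueness follows by induction on $|x|_1$. If $W$ is semilinear, a formula for it is found by enumerating Presburger formulas and testing \eqref{eq:rec}. Condition (a) is then a Presburger sentence. It remains to prove semilinearity.

If $W$ lies on a line, then by \eqref{eq:monoid} it is isomorphic to a submonoid of $\N$, and is finitely generated. Otherwise, let $\Gamma$ be the group and $\mathcal{C}$ the closed convex cone generated by $W$. We say that $W$ \emph{fills} a cone $\mathcal{K}$ if $(x_0+\mathcal{K})\cap\Gamma\subset W$ for some $x_0\in W$.

\emph{Step 1: $W$ fills $\cone(a,b)$ for all linearly independent $a,b\in W$.} Write each of the finitely many points $g$ of $\Gamma\cap([0,1)a+[0,1)b)$ as $g=g'-g''$ with $g',g''\in W$. Let $x_0$ be the sum of all the $g''$. By \eqref{eq:monoid}, $x_0+g+\N a+\N b\subset W$ for each $g$.

\emph{Step 2: enlarging a filled cone.} Suppose that $W$ fills $\cone(a,b)$, with apex $x_0$, where $a,b\in\Gamma\cap\N^2$ are linearly independent. Let $\lambda$ be a linear form with $\lambda(a)=0>\lambda(b)$. Suppose that some move has $Z_j\subset\Gamma$ and $\lambda>0$ on $Z_j$, and let $\zeta_*\in Z_j$ make the smallest angle with $a$. We claim that $W$ fills $\cone(\zeta_*,b)$.

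Choose linear forms $\nu$ and $\psi$ with $\nu(\zeta_*)=0>\nu(a)$ and $\psi(b)=0<\psi(a)$. Then $\nu\ge0$ on $Z_j$, $\psi(\zeta_*)>0$, and
\[
 \cone(a,b)=\{\lambda\le0,\ \psi\ge0\},\qquad \cone(a,\zeta_*)=\{\lambda\ge0,\ \nu\le0\}.
\]
Take an integer $M$ with $M\psi(a)\ge\max_{Z_j}\psi$. Put $y:=x_0+Ma$ and $\mathcal{D}:=y+\cone(a,\zeta_*)$. Let $x\in\mathcal{D}\cap\Gamma$ and $\zeta\in Z_j$. We have $\nu(x-\zeta-y)\le0$, so $x-\zeta\in\mathcal{D}$ if $\lambda(x-\zeta-y)\ge0$. If not, then $\lambda(x-\zeta-x_0)<0$ and $\psi(x-\zeta-x_0)\ge M\psi(a)-\psi(\zeta)\ge0$, so $x-\zeta\in W$. Induction on $|x|_1$ now gives $\mathcal{D}\cap\Gamma\subset W$. The claim follows because $y+\cone(\zeta_*,b)\subset\mathcal{D}\cup(x_0+\cone(a,b))$.

\emph{Step 3: $\mathcal{C}$ is rational and $W$ fills it.} Let $\rho_1,\rho_2$ be the extreme rays of $\mathcal{C}$. Choose linearly independent $a_1,a_2\in W$, in the same angular order as these rays, such that no outcome has a direction strictly between $a_i$ and $\rho_i$. This is possible because there are finitely many outcomes. By Step 1, $W$ fills $\cone(a_1,a_2)$.

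Suppose that $a_1\notin\rho_1$, and let $\lambda(a_1)=0>\lambda(a_2)$. Among the points $x\in W$ with $\lambda(x)>0$, take one that minimizes $|x|_1$. For $\zeta\in Z_{j(x)}$ we have $x-\zeta\in W$, so $\zeta\in\Gamma$, and minimality gives $\lambda(\zeta)>0$. By Step 2, $W$ fills $\cone(\zeta_*,a_2)$. Since $W\subset\mathcal{C}$, this forces $\zeta_*\in\mathcal{C}$, and the choice of $a_1$ gives $\zeta_*\in\rho_1$. We may thus replace $a_1$ by a vector of $\Gamma\cap\rho_1$. The same argument then applies to $a_2$.

\emph{Step 4: the boundary strips.} We now have $(x_*+\mathcal{C})\cap\Gamma\subset W\subset\mathcal{C}\cap\Gamma$ for some $x_*\in W$. Take $v\in\Gamma$ on an extreme ray, with $|v|_1\ge|\zeta|_1$ for all outcomes. Let $\nu$ be a nonzero linear form that vanishes on $v$ and is nonnegative on $\mathcal{C}$. Define the finite blocks
\[
 B_k:=\{x\in\Gamma:\ 0\le\nu(x)<\nu(x_*),\ k|v|_1\le x_1+x_2<(k+1)|v|_1\}=B_0+kv.
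\]
For large $k$ and $x\in B_k$, a point $x-\zeta$ lies in $B_{k-1}\cup B_k$, or outside $\mathcal{C}\cap\Gamma$, or in $(x_*+\mathcal{C})\cap\Gamma$. Which case occurs depends only on $x-kv$ and $\zeta$. By \eqref{eq:rec}, the pattern $(W\cap B_k)-kv\subset B_0$ is therefore a fixed function of the preceding pattern. These patterns are thus eventually periodic. The blocks associated with the two rays cover $(\mathcal{C}\setminus(x_*+\mathcal{C}))\cap\Gamma$, so $W$ is semilinear.
\end{proof}

\section{Optimal Control of Stable Unimolecular Networks}\label{sec:stable}

In the network \eqref{eq:net1}, a molecule produced in excess stays forever. One could suspect that this is the cause of the difficulty. We show here that it persists when every species is degraded, both for the average cost and on finite horizons.

\subsection{A dichotomy for the optimal cost}

Given a game, not necessarily productive, vectors $r,c\in\N^p$ and an integer burst size $K\ge1$, consider the network
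\begin{equation}\label{eq:net2}
\begin{array}{c}
 \emptyset\xrightarrow{\ 1\ }\s{G}+Kr\cdot\s{Y},\qquad
 \s{G}\xrightarrow{\ K\ }\s{G}+Kc\cdot\s{Y},\qquad
 \s{G}\xrightarrow{\ K\ }\emptyset,\\[2mm]
 \s{X_i}\xrightarrow{\ 1\ }\emptyset,\qquad \s{Y_i}\xrightarrow{\ 1\ }\emptyset,\qquad
 \emptyset\xrightarrow{\ \pi_j(\zeta)u_j\ }K\zeta^+\cdot\s{X}+K\zeta^-\cdot\s{Y}.
\end{array}
\end{equation}
It has $d=2p+1$ species, starts empty, and has the output $z=Y-X$. The matrix of its first-moment equation is triangular with eigenvalues $-1$ and $-K$. We call the three source reactions \emph{births}, \emph{emissions} and \emph{deaths}. If $c=0$, emissions leave the state unchanged.

Let the \emph{demand} $D(t)$ increase by $r$ at each birth and by $c$ at each emission, with $D(0)=0$. Let $N:=|X|_1+|Y|_1$. Then
\begin{equation}\label{eq:z}
 z(t)=K(D(t)-S(t))-\int_0^tz(s)\d s+M(t),
\end{equation}
where the martingale $M$ of compensated degradations satisfies $\E|M(t')-M(t)|^2=\int_t^{t'}\E[N(s)]\d s$.

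Let $\Lambda\ge2$ be an upper bound on $|r|_1$, on $|c|_1$, on the $1$-norms of the outcomes, and on the sum of the coefficients of $\ell$.

\begin{theorem}\label{th:stable}
There is a universal polynomial $C=C(\Lambda)$ such that the following statements hold for the network \eqref{eq:net2}.
\begin{enumerate}[(a)]
 \item If $r+nc\in W$ for all $n\in\N$ and $K\ge C$, then some admissible input satisfies $J_T(u)\le CKT$ for all $T>0$.
 \item If $f$ is a barrier, $n\in\N$ and $K\ge2(n+1)$, then every admissible input satisfies
 \[
  J_T(u)\ge\left(10^{-6}\,2^{-n}f(r+nc)K^2-CK\right)T\qquad\textnormal{for all finite }T\ge3.
 \]
\end{enumerate}
\end{theorem}
\begin{proof}
Throughout the proof, $C$ denotes a universal polynomial in $\Lambda$ that may change from line to line.

\emph{Proof of (a).} The controller stores the number $n$ of emissions since the last death, and a vector $w\in W$. Both are initially zero. At each death, it adds $r+nc$ to $w$ and resets $n$ to zero. It applies $u=Ke_{j(w)}$ when $w\ne0$ and $u=0$ otherwise, and it subtracts $\zeta$ from $w$ when the reaction $(j,\zeta)$ fires. By \eqref{eq:monoid}, $w$ remains in $W$. By construction, $D-S=Gr+nc+w$.

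Set $b:=\ell(c)+1$, $a:=\ell(r)+b+1$ and
\[
 \Phi:=aG+bn+\ell(w)\in\N.
\]
Since $|w|_1\le\Lambda\ell(w)$, we have $|D-S|\le\Lambda\Phi$. A birth increases $\Phi$ by $a$ and an emission increases it by $b$. A death decreases it by at least $b+1$ and a controlled firing decreases it by at least one. Moreover, $n>0$ implies $G\ge1$, so that
\begin{equation}\label{eq:busy}
 \one_{\{\Phi>0\}}\le G+\one_{\{w\ne0\}}\le\Phi.
\end{equation}
Let $\theta:=1/(4a^2)$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain
\[
 e^{\theta a}-1\le1,\qquad e^{\theta b}+e^{-\theta(b+1)}-2\le-\theta/2,\qquad e^{-\theta}-1\le-\theta/2.
\]
For $K\ge4/\theta$, the generator $\mathbb{A}$ of the chain $(G,n,w)$, applied to $V:=e^{\theta\Phi}$, therefore satisfies
\[
 \mathbb{A}V\le V-\frac{\theta K}{2}V\one_{\{\Phi>0\}}\le1-\frac{\theta K}{4}V\one_{\{\Phi>0\}}.
\]
We have $V\ge1$, with equality at time zero, and $\Phi^2\le2\theta^{-2}V\one_{\{\Phi>0\}}$. Dynkin's formula, after localization, gives
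\begin{equation}\label{eq:Phi}
 \int_0^T\E[\Phi^2]\d t\le CT/K.
\end{equation}
By \eqref{eq:busy}, $|u|^2\le K^2\Phi^2$, so the control cost is at most $CKT$. The molecules counted by $N$ are produced at a rate of at most $K\Lambda+K^2\Lambda\Phi^2$ and have a mean lifetime of one. Hence $\int_0^T\E[N]\d t\le CKT$.

Finally, let $\xi:=z-K(D-S)$. By \eqref{eq:z},
\[
 \frac{\d}{\d t}\E|\xi|^2=-2\E[\xi\cdot z]+\E[N]\le-\E|\xi|^2+K^2\Lambda^2\E[\Phi^2]+\E[N].
\]
Since $\xi(0)=0$, integration yields $\int_0^T\E|\xi|^2\d t\le CKT$. Together with \eqref{eq:Phi}, this gives the same bound for $z$.

\emph{Proof of (b).} We first bound the degradation noise under an arbitrary admissible input. The linear function $\Psi:=N+\Lambda\ell(z)$ changes by $K(|\zeta|_1-\Lambda\ell(\zeta))\le0$ at a controlled firing. Since $\E[G]\le1/K$, it follows that $\frac{\d}{\d t}\E[\Psi]\le-\E[\Psi]+CK$. Thus $\E[\Psi]\le CK$, and
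\begin{equation}\label{eq:N}
 \E[N]\le CK+\Lambda^2\E|z|\le CK+\E|z|^2.
\end{equation}

Fix a window $I=[t_0,t_0+3]$. Put $x:=r+nc$ and $\mathcal{H}:=\int_I|z|^2\d t$, and consider the events
\[
 \mathcal{B}_1:=\{\mathcal{H}\le K^2/100\},\qquad
 \mathcal{B}_2:=\Big\{\sup_{t\in I}|M(t)-M(t_0)|\le K/10\Big\}.
\]
The inequalities of Markov and Doob, combined with \eqref{eq:N}, give
\begin{equation}\label{eq:bad}
 \P(\mathcal{B}_1^c)+\P(\mathcal{B}_2^c)\le\big(200\,\E[\mathcal{H}]+CK\big)/K^2.
\end{equation}

Let $\mathcal{A}$ be the following event: $G(t_0)=0$; exactly one birth occurs in $I$, at a time in $(t_0+1,t_0+3/2)$; and the new molecule emits exactly $n$ times and dies within half a unit of time. The first condition has probability at least $1-1/K\ge1/2$ and the second has probability $e^{-3}/2$. The molecule emits exactly $n$ times with probability $2^{-n-1}$, and its conditional mean lifetime is then $(n+1)/(2K)\le1/4$. Hence $\P(\mathcal{A})\ge e^{-3}2^{-n-4}$.

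Let $\sigma$ be the minimum of $t_0+1$ and of the first time $t\ge t_0$ at which $|z(t)|\le K/10$. On $\mathcal{B}_1$, we have $|z(\sigma)|\le K/10$ and $\int_I|z|\d t\le\sqrt3K/10$, and there is a time $t'\in[t_0+2,t_0+3]$ with $|z(t')|\le K/10$. On $\mathcal{A}$, we have $D(t')-D(\sigma)=x$. Therefore, on $\mathcal{A}\cap\mathcal{B}_1\cap\mathcal{B}_2$, equation \eqref{eq:z} yields
\[
 K|x-S(t')+S(\sigma)|\le|z(t')|+|z(\sigma)|+\int_I|z|\d t+|M(t')-M(\sigma)|\le\frac{4+\sqrt3}{10}K<K.
\]
The vector on the left has integer entries, so $S(t')-S(\sigma)=x$. The event of Lemma \ref{lem:avoid}, with final time $t_0+3$, is thus contained in $\mathcal{B}_1^c\cup\mathcal{B}_2^c$. By \eqref{eq:bad},
\[
 200\,\E[\mathcal{H}]+CK\ge e^{-3}2^{-n-4}f(x)K^2.
\]
For $T\ge3$, the interval $[0,T]$ contains at least $T/6$ non-overlapping windows. The result follows since $6\cdot200\cdot16e^3<10^6$.
\end{proof}

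For $r\ne0$, the moment equations show that the input $u=0$ has a cost of order $K^2$ per unit time. By Lemma \ref{lem:exists} and Theorem \ref{th:stable}, control either reduces this cost by a factor of order at least $K$, or reduces it by no more than a bounded factor. Theorems \ref{th:undec} and \ref{th:two} now give the following result.

\begin{corollary}
Take the game and the vectors of Theorem \ref{th:undec} for the halting set $\mathcal{E}$. Consider the stable seven-species networks \eqref{eq:net2} with $r=r_0+kr_1$. For each fixed $k$, as $K\to\infty$,
\[
 J_{\rm av}^*=O(K)\quad\textnormal{if }k\notin\mathcal{E},\qquad\qquad
 J_{\rm av}^*=\Theta(K^2)\quad\textnormal{if }k\in\mathcal{E}.
\]
The same holds for $J_T^*$, for any fixed finite $T\ge3$. No algorithm decides from $k$ which case occurs. For networks \eqref{eq:net2} built on productive games with $p\le2$, this alternative is decidable.
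\end{corollary}

\subsection{The curse of dimensionality}

The corollary concerns the growth of the cost with $K$, and does not assert that the cost of a single stable network is uncomputable. We now show that even a very crude estimate of such a cost requires exponential time.

\begin{theorem}\label{th:exp}
There are a constant $\gamma>0$ and a family of networks \eqref{eq:net2} with the following properties. A network of the family with $d$ species has $O(d)$ inputs and reactions, and its rate constants and stoichiometric coefficients are rational numbers of $O(d)$ bits. Let $J$ denote either $J_{\rm av}^*$ or $J_T^*/T$ for a fixed finite $T\ge3$. Then computing a number in $[J,2^dJ]$ is EXPTIME-hard, and every deterministic algorithm that does so has worst-case running time at least $2^{\gamma d}$ for infinitely many $d$.
\end{theorem}

The barrier of Lemma \ref{lem:exists} is too small for this purpose, since it is doubly exponentially small for games of exponential length. We use instead the following result of \cite{GKR}. \emph{Every language decidable in polynomial time has a public-coin interactive proof, with perfect completeness and soundness $1/2$, whose verifier runs in polynomial time and logarithmic space.} As usual in this model, the verifier has one-way access to its coins and to the messages.\\

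\begin{proof}
\emph{Step 1: the verifier.} Let $\mathcal{L}$ be a language decidable in time $O(2^{3k})$ on words of length $k$. Pad each word to length $2^{O(k)}$ so that the padded language is decidable in polynomial time. Apply the result just stated, and replace the input head of the verifier by a binary counter. For each word $\omega$ of length $k$, we obtain a one-tape machine with $s=\Theta(k)$ cells that always halts within $2^{O(k)}$ steps. At each step, it reads one bit from a prover and then tosses a public fair coin; it may ignore either. If $\omega\in\mathcal{L}$, some prover makes it accept for all coin sequences. Otherwise, no prover makes it accept with probability greater than $1/2$.

Fix an integer $L=2^{O(k)}$ that exceeds the number of steps by at least $s+1$, and let $\eta:=1/(4L)$.

\emph{Step 2: the game.} Introduce one \emph{place} $(q,i)$ for each state $q$ and head position $i$, and one place $(i,a)$ for each cell $i$ and symbol $a$. A configuration is represented by its \emph{marking}, a $0$--$1$ vector indexed by the places, with $s+1$ ones. A position of the game is $x=(\mu,\alpha,\lambda)$, where $\mu$ is an integer vector indexed by the places and $\alpha,\lambda\in\Z$. We set $\ell(x):=\lambda$. Each move has a \emph{premise} $\nu\ge0$, and there are three kinds of moves.
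\begin{itemize}
 \item There is a \emph{step} for each nonhalting state $q$, position $i$, symbol $a$ and prover bit. Its premise is $\nu=e_{(q,i)}+e_{(i,a)}$. If the coin value $\epsilon\in\{0,1\}$ leads to the state $q'$, the position $i'$ and the written symbol $a'$, let $\nu_\epsilon:=e_{(q',i')}+e_{(i,a')}$. The outcomes are $(\nu-\nu_0,0,1)$ and $(\nu-\nu_1,0,1)$, each with probability $(1-\eta)/2$ and merged if they coincide, and $(\nu,1,1)$, with probability $\eta$.
 \item There is an \emph{acceptance} for each $i$. Its premise is $\nu=e_{(q_{\rm acc},i)}$ and its only outcome is $(\nu,1,1)$.
 \item There is a \emph{drain} for each premise $\nu$ that is zero or a basis vector. Its only outcome is $(\nu,0,1)$.
\end{itemize}
The outcomes $(\nu,1,1)$ are called \emph{audits}. A move is \emph{legal} at $x$ if $\mu-\nu\ge0$. Nothing in the dynamics prevents illegal moves, and the role of the audits is to penalize them. We take $r:=(\mu_0,1,L)$, where $\mu_0$ is the initial marking, and $c:=0$. Then $d=\Theta(k)$, there are $O(k)$ moves, and $\Lambda=2^{O(k)}$.

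\emph{Step 3: if $\omega\in\mathcal{L}$, then $r\in W$.} Follow the successful prover, and play the acceptance if the machine halts before any audit. Whatever the outcomes, an audit occurs within $L-s$ moves. Just after it, we have $\mu\ge0$, $|\mu|_1\le s$, $\alpha=0$ and $\lambda\ge s$. Drains then lead to $0$.

\emph{Step 4: if $\omega\notin\mathcal{L}$, there is a barrier with $f(r)\ge\eta^2/4$.} For $\mu\ge0$ and $\lambda\ge0$, let $g(\mu,\lambda)$ be the smallest probability of seeing no audit when $\lambda$ legal moves are played from $\mu$. The drain with $\nu=0$ is always legal. We have $g(\mu,0)=1$ and, for $\lambda\ge1$,
\begin{equation}\label{eq:g}
 g(\mu,\lambda)=\min_{j\ {\rm legal}}\ \sum_{\zeta=(\delta,0,1)\in Z_j}\pi_j(\zeta)\,g(\mu-\delta,\lambda-1).
\end{equation}
Under legal play from $\mu_0$, and until the first audit, $\mu$ is dominated by the marking of a true run of the verifier. Indeed, drains preserve this property, and a legal step must use the true state, position and symbol. An acceptance thus becomes legal with probability at most $1/2$. Some step is audited with probability at most $\eta L=1/4$. Hence $g(\mu_0,L)\ge1/4$.

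Define $f(\mu,\alpha,\lambda):=1$ if $\alpha<0$ or $\lambda<0$. For $\alpha,\lambda\ge0$, define
\[
 f(\mu,\alpha,\lambda):=\begin{cases}
 \eta^{\alpha+1}&\textnormal{if $\mu$ has a negative entry},\\
 \eta^2g(\mu,\lambda)&\textnormal{if $\mu\ge0$ and $\alpha=1$},\\
 0&\textnormal{otherwise}.
 \end{cases}
\]
Then $f(0)=0$ and $f(r)\ge\eta^2/4$. We check \eqref{eq:barrier}. If $\alpha<0$ or $\lambda\le0$, every outcome leads to a point where $f=1$. Assume therefore that $\alpha\ge0$ and $\lambda\ge1$, so that $f(x)\le\eta^{\alpha+1}$.

An illegal drain leads to a point where $f=\eta^{\alpha+1}$. Any other illegal move leads, with probability at least $\eta$, to $(\mu-\nu,\alpha-1,\lambda-1)$, where $f=\eta^\alpha$. Finally, a legal move requires $\mu\ge0$. Then either $f(x)=0$, or $\alpha=1$ and \eqref{eq:barrier} follows from \eqref{eq:g}.

\emph{Step 5: conclusion.} For $K\ge\max(C,2)$, Theorem \ref{th:stable} gives
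\[
 J\le CK\quad\textnormal{if }\omega\in\mathcal{L},\qquad\qquad
 J\ge10^{-6}\eta^2K^2/4-CK\quad\textnormal{if }\omega\notin\mathcal{L}.
\]
Since $C$, $1/\eta$ and $2^d$ are all $2^{O(k)}$, we can choose $K=2^{O(k)}$ such that the second bound exceeds $2^dCK$. The network is computable from $\omega$ in polynomial time, and any number in $[J,2^dJ]$ reveals whether $\omega\in\mathcal{L}$.

We apply this construction to two languages and take the union of the resulting families. The first language is EXPTIME-complete; by padding, it can be chosen decidable in time $O(2^{3k})$. The second is decidable in time $O(2^{3k})$ but not in time $O(2^k)$, and exists by the time hierarchy theorem \cite{AroraBarak}. If $d\le\beta k$ for the second family, an algorithm running in time less than $2^{d/(2\beta)}$ for all large $d$ would decide that language in time $O(2^k)$. This proves the result with $\gamma=1/(2\beta)$.
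\end{proof}

\begin{remark}
For a terminal cost, large stoichiometric coefficients are not needed if one gives up degradation. Keep only the controlled reactions of \eqref{eq:net2}, with $K=1$, and set $z=r+Y-X$. For the above game, each reaction has at most five products. Consider the cost $\E[|z(1)|^2+\varepsilon\int_0^1|u|^2\d t]$. If $\omega\notin\mathcal{L}$, it is at least $\eta^2/4$ by Lemma \ref{lem:avoid}. If $\omega\in\mathcal{L}$, the feedback $u=Ue_{j(z)}$, switched off at $z=0$, keeps $|z|\le5L$ and misses $0$ at time one with probability at most $L/U$. Its cost is at most $25L^3/U+\varepsilon U^2$. Suitable values of $U$ and $1/\varepsilon$, of size $2^{O(k)}$, again give a gap larger than $2^d$.
\end{remark}

\section{Concluding statements}

The analogy between unimolecular networks and linear systems holds for their moments, but it does not extend to their optimal control by nonnegative inputs. The infinite-horizon problem is undecidable. On finite horizons, no replacement for the Riccati equation of \cite{BK} can be both valid for all such networks and solvable in polynomial time, even approximately. Our constructions combine three features of chemical actuation: molecules come in integer numbers, an actuator cannot be run backward, and one stimulus may have several random outcomes.

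These results do not imply that the networks met in experiments are hard to control. They show that guarantees have to rely on additional structure, such as the small number of outputs in Theorem \ref{th:two}, or jumps that are small compared with the tolerated error. We have not tried to minimize the number of inputs, and the smallest number for which Theorem \ref{th:undec} holds remains open. It would also be useful to know the complexity of the average-cost problem for stable networks with a single input and bounded stoichiometry.

\end{document}
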